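# Beyond total error: threshold sparsification errors cancel across workers

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-threshold sparsifier with error-feedback is analyzed through its *total error*, the sum of its squared compression errors over training. At a fixed step-size, this leaves a term in the convergence bound that shrinks neither with the number of workers, $n$, nor with the number of iterations, $T$. We ask whether the errors of different workers cancel, even though the sparsifier is deterministic and biased and all workers follow the same model.

We show that they do if the gradient noise has a Gaussian component, which the workers can supply at the price of doubling the variance. Under a step-size condition that does not involve $n$, the compression error is paid once instead of in every iteration, for both convex and non-convex losses. In the non-convex rate, the best known $T^{-2/3}$ compression term becomes $1/T$. Linear speedup begins after $O(n)$ instead of $O(n^3)$ iterations, and the threshold can be $\sqrt n$ times larger. For hard-threshold with threshold $\lambda$ and noise level $s$, this holds up to data heterogeneity of order $s^{2/3}\lambda^{1/3}$, and we prove that this limit is sharp up to a logarithm. Rounding the transmitted values removes the limit.

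## 1 Introduction

Data-parallel training is often limited by the exchange of gradients. Sparsification reduces this traffic by sending only a few coordinates, and *error-feedback* (EF) stores the remainder for later iterations [2, 3].

Sahu et al. [1] proposed to judge a sparsifier by its total error, $\sum_t\|e_t\|^2$. This led them to the *hard-threshold sparsifier*, which sends a coordinate once its accumulated value reaches $\lambda$. With step-size $\gamma$ on an $L$-smooth loss in $d$ dimensions, their non-convex bound is that of SGD plus $2\gamma^2L^2d\lambda^2$. The noise term of SGD falls as $1/n$, but this extra term does not. To keep up with SGD, their bound therefore requires a lower threshold, and more traffic from each worker, as workers are added.

However, the model is affected only by the *average* of the workers' errors. So we ask: *do the errors of a deterministic threshold cancel across workers?*

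To see why they might, consider one coordinate whose gradient is pure noise. Each worker's error is a random walk that resets on reaching $\pm\lambda$. Each error has size about $\lambda$, but their average has size about $\lambda/\sqrt n$. Real training differs from this picture in three ways. The workers are dependent, since every message moves the shared model. Their errors are biased, since local gradients do not vanish even at the optimum. Finally, a reset erases the accumulated noise, so workers can fall into step with one another. We show that the first two effects are harmless, and we locate the point at which the third destroys the cancellation.

Our contributions are as follows.

(*i*) **Cancellation (§4).** We bound the distance between the averaged error and a slowly varying function of the model. The threshold enters the steady-state part of the bound as $d\lambda^2/n$.

(*ii*) **Convergence without a persistent compression term (§5.1, §5.2).** We prove the convex, strongly convex and non-convex bounds of uncompressed SGD, with compression appearing only as a shift of the starting point.

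(*iii*) **A sharp limit on heterogeneity (§5.3).** Slightly above heterogeneity $s^{2/3}\lambda^{1/3}$, hard-threshold attains the bound of [1] however many workers there are. A rounded threshold has no such limit.

(*iv*) **Tuning (§6).** The resulting rule for $\lambda$ depends on the step-size but not on $n$. On homogeneous data, it lowers the communication bound by a factor $n$.

## 2 Related work

**Absolute compressors.** Threshold compression with EF goes back to Strom [4], who transmits $\pm\lambda$. The analysis in [1] covers all compressors with bounded error. It was extended to arbitrary sampling and variance reduction [5], to EF21 with momentum [6], and to federated learning [7]. These analyses bound each worker's error separately, so their compression terms do not improve with $n$. To our knowledge, the best non-convex rates for absolute compressors have a $T^{-2/3}$ compression term [1, 6].

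**Averaging of compression errors.** Factors of $1/n$ are known for compressors that are independently randomized and unbiased, possibly after rescaling. The closest results are those of Murata and Suzuki [8] and Qian et al. [9] for EF. See [10] for a recent method without EF. A threshold has neither property.

**Transient time** is the number of iterations needed to reach linear speedup. For $\delta$-contraction operators, Huang et al. [11] prove a lower bound of $\Omega(n/\delta^2)$ and report $O(n^3/\delta^4)$ for EF SGD. Their algorithm matches the lower bound up to logarithms by using large batches and repeated compression. We study the plain EF iteration with one sample per step.

**Noise as a dither.** It is classical that noise desynchronizes a population of integrate-and-fire neurons [12]. Added noise is also known to repair sign-based aggregation [13].

**Proof techniques.** Comparing interacting particles with independent ones in relative entropy comes from mean-field theory [14, 15]. Freezing the parameter of a Markov chain is standard in stochastic approximation [16], and Markov chains appear in recent work on compression [17, 18]. Koloskova et al. [19] showed that slowly varying perturbations of SGD cost less than their size suggests.

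## 3 Background on EF SGD with thresholds

We minimize $f=\frac1n\sum_{i\in[n]}f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x;z)$ and $\nabla f_i(x)=\mathbb E_{z\sim\mathcal D_i}\nabla\ell(x;z)$. Worker $i$ computes a stochastic gradient $g_{i,t}$ and holds an error $e_{i,t}=\gamma u_{i,t}$, with $u_{i,0}=0$. For a constant step-size, distributed EF SGD [1, Algorithm 1] is

$$
u_{i,t+1}=u_{i,t}+g_{i,t}-\mathcal C(u_{i,t}+g_{i,t}),\qquad x_{t+1}=x_t-\frac\gamma n\sum_{i\in[n]}\mathcal C(u_{i,t}+g_{i,t}).\tag{1}
$$

We consider two coordinate-wise compressors, the *hard-threshold* and the *rounded threshold*:

$$
\mathcal C_\lambda(p)=p\,\mathbf 1\{|p|\ge\lambda\},\qquad \mathcal R_\lambda(p)=\lambda\,\mathrm{sign}(p)\lfloor |p|/\lambda\rfloor .
$$

The second is a multi-level form of Strom's rule. Both send a coordinate exactly when $|p|\ge\lambda$. Both keep $u_{i,t}$ in $(-\lambda,\lambda)^d$, so that $\|u_{i,t}\|^2\le\kappa^2:=d\lambda^2$.

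### 3.1 Assumptions

**Assumption 1 (Mean-square smoothness).** For all $x,y$, we have $\frac1n\sum_i\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(x;z)-\nabla\ell(y;z)\|^2\le L^2\|x-y\|^2$.

**Assumption 2 (Global minimum).** The function $f$ attains its minimum $f^\star$ at a point $x_\star$. We write $F=f(x_0)-f^\star$ and $R_0=\|x_0-x_\star\|^2$.

**Assumption 3 (Noise with a Gaussian component).** We have $g_{i,t}=\nabla\ell(x_t;z_{i,t})+\eta_{i,t}$, where all $z_{i,t}\sim\mathcal D_i$ and $\eta_{i,t}\sim\mathcal N(0,\Sigma_i)$ are independent. The diagonal entries of $\Sigma_i$ are at least $s^2>0$, and $\mathbb E[\|g_{i,t}-\nabla f_i(x_t)\|^2\mid x_t]\le\sigma^2$.

*Remark 1.* The Gaussian component can always be arranged. If the sample gradients have variance at most $\sigma_0^2$, each worker adds $\mathcal N(0,\sigma_0^2I/d)$ to them. Then $\sigma^2=2\sigma_0^2=2ds^2$.

Throughout, we take $\lambda\ge s$ and set

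$$\tau:=\lambda^2/s^2 .$$

This is the time the noise needs to reach the threshold. Since $ds^2\le\sigma^2$, we have $\kappa^2\le\tau\sigma^2$. The next assumption is needed only for $\mathcal C_\lambda$. In it, $c_0>0$ is an absolute constant fixed in §B.2.

**Assumption 4 (Moderate heterogeneity).** For all $x$ and $i$, and almost all $z\sim\mathcal D_i$, we have $\|\nabla\ell(x;z)-\nabla f(x)\|_\infty\le B$, where $B^3\le c_0s^2\lambda$.

*Remark 2.* For fixed $B$ and $s$, this holds for all large thresholds, which is the regime of strong compression. Regularized logistic regression with bounded features has a finite $B$.

We call the compressor **admissible** if it is $\mathcal R_\lambda$, or if it is $\mathcal C_\lambda$ and Assumption 4 holds. The convex results use one more assumption.

**Assumption 5 (Convexity).** Each $\ell(\cdot;z)$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex for some $\mu\ge0$.

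**Convergence via total error.** In this setting, the non-convex result of Sahu et al. reads as follows.

**Theorem 1** [1]. *For $\gamma\le\frac1{2L}$, the iterates of (1) satisfy*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4F}{\gamma T}+\frac{2\gamma L\sigma^2}{n}+2\gamma^2L^2\kappa^2 .
$$

## 4 A Markov chain perspective on the averaged error

Bars denote averages over workers, and $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. By (1), the virtual iterates satisfy

$$
\tilde x_t:=x_t-\gamma\bar u_t,\qquad \tilde x_{t+1}=\tilde x_t-\gamma\bar g_t. \tag{2}
$$

Thus compression acts only through $\bar u_t$. In this section, Assumptions 1 and 3 hold and the compressor is admissible.

### 4.1 Reference chains

Fix an *anchor* $a\in\mathbb R^d$, and let $h(a;z)=\nabla\ell(a;z)-\nabla f(a)$. The *reference chain* of worker $i$ and coordinate $j$ is the Markov chain on $(-\lambda,\lambda)$ given by

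$$
u\mapsto u+X-\mathcal C(u+X),\qquad X=h(a;z)[j]+\eta[j],
$$

with fresh $z\sim\mathcal D_i$ and $\eta\sim\mathcal N(0,\Sigma_i)$ in each step.

**Lemma 1 (Mixing).** *There is an integer $w$ with $\tau\le w\lesssim\tau$ such that, for every reference chain, the laws after $w$ steps from any two starting points are within total variation distance $1/4$.*

Hence each reference chain has a unique stationary law. Let $m_{ij}(a)$ be its mean, and define the *bias* $m(a)\in\mathbb R^d$ by $m(a)[j]=\frac1n\sum_i m_{ij}(a)$. We only know that $\|m(a)\|\le\kappa$, but the bias varies slowly. Set

$$
\varrho(a,a')^2=\frac1n\sum_i\mathbb E_{z\sim\mathcal D_i}\|h(a;z)-h(a';z)\|^2 .
$$

**Lemma 2 (Slow bias).** *For all $a,a'$, we have $\|m(a)-m(a')\|\le2w\varrho(a,a')\le 2wL\|a-a'\|$.*

### 4.2 The errors cancel around the bias

We measure the mismatch between the true inputs at $x$ and the reference inputs at $a$ by

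$$
M(x,a):=\frac1n\sum_i\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(x;z)-h(a;z)\|^2=\|\nabla f(x)\|^2+\varrho(x,a)^2. \tag{3}
$$

The equality holds because $h$ has mean zero under $\frac1n\sum_i\mathcal D_i$.

**Lemma 3 (Cancellation).** *Let each anchor $a_t$ be determined by the history before iteration $t$, and let $r_t=\bar u_t-m(a_t)$. For $t\ge w$, put*

$$
A_t=w\sum_{k=t-w}^{t-1}\mathbb E\,M(x_k,a_{t-w})+w^2\,\mathbb E\,\varrho(a_t,a_{t-w})^2 .
$$

*Then, for all $t\ge0$,*

$$
\mathbb E\|r_t\|^2\lesssim\frac{\kappa^2}{n}+2^{-t/w}\kappa^2+\sum_{0\le l<\lfloor t/w\rfloor}2^{-l}A_{t-lw}.
$$

### 4.3 Discussion

The true workers are far from independent: their relative entropy with respect to independent reference chains can grow linearly in $n$. However, an average of $n$ independent errors is sub-Gaussian with variance proxy $\lambda^2/n$. A change of measure multiplies these two quantities, and $n$ cancels. What remains is $A_t$, which involves only the size of the gradient and the movement of the model. The descent of $f$ pays for both.

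## 5 Convergence of threshold sparsifiers

Below, $c>0$ is a sufficiently small absolute constant. All proofs are in Appendix B.

### 5.1 Convex convergence

Let $\omega_t=(1-\mu\gamma/2)^{-(t+1)}$, $W_T=\sum_{t<T}\omega_t$ and $\hat x_T=\frac1{W_T}\sum_{t<T}\omega_tx_t$. Note that $W_T\ge\max\{T,e^{\mu\gamma T/2}\}$.

**Theorem 2.** *Let Assumptions 1, 2, 3 and 5 hold. For an admissible compressor and $\gamma\le c/(L\tau)$,*

$$
\mathbb E f(\hat x_T)-f^\star\lesssim\frac{R_0+\gamma^2\kappa^2}{\gamma W_T}+\frac{\gamma\sigma^2}{n}.
$$

*Remark 3.* This is the bound for uncompressed SGD, with the initial distance increased by $\gamma\kappa$. The bounds in [1, 5] contain a term $L\gamma^2\kappa^2$ that does not decay with $T$. For $\mu>0$, our compression term decays exponentially.

### 5.2 Non-convex convergence

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold. For an admissible compressor, $\gamma\le c/(L\tau)$ and $T\ge\tau$,*

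$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{F+L\gamma^2\kappa^2}{\gamma T}+\frac{\gamma L\sigma^2}{n}.
$$

For $\mathcal R_\lambda$, neither theorem assumes any similarity between the workers' data. Substituting $\gamma=\min\big\{\frac{c}{L\tau},\big(\frac{F}{L(T\sigma^2/n+\kappa^2)}\big)^{1/2}\big\}$ gives the rate.

**Corollary 1.** *In the setting of Theorem 3, with this step-size,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\sqrt{\frac{LF\sigma^2}{nT}}+\frac{\tau LF+\kappa\sqrt{LF}}{T}.
$$

*Remark 4.* The compression term obtained from Theorem 1 is $(LF\kappa/T)^{2/3}$. Treat $L,F,\sigma$ as constants and let $\sigma^2\asymp ds^2$. Then the transient time falls from $O(n^3\tau^2)$ to $O(n\tau^2)$.

On homogeneous data, the fraction of coordinates sent is then $O(1/\tau)$; see (10). So the transient time has the form of the lower bound $n/\delta^2$ in [11], with $\delta=1/\tau$, although that bound concerns a different class of compressors. Minibatch SGD with one dense round every $\tau$ samples has the same transient time. The threshold attains it without synchronized dense rounds.

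*Remark 5.* The step-size condition is the counterpart of the usual $\gamma\lesssim\delta/L$, and it cannot be relaxed uniformly in $n$. Take $n=1$, $\sigma^2=ds^2$ and $\mathcal R_\lambda$, so the iterates lie in $x_0+\gamma\lambda\mathbb Z^d$. Let $f(x)=\frac L2\|x-x_\star\|^2$, with $x_\star$ at the center of a lattice cell. Then $\|\nabla f(x_t)\|^2\ge\frac14(\gamma L\tau)\,\gamma L\sigma^2$ for every $t$.

### 5.3 Heterogeneous workers can lock

Assumption 4 is sharp up to a logarithm.

**Theorem 4.** *Let $q\ge5$ be an integer, $n$ a multiple of $3$, and $T$ a multiple of $2q$. Let $\beta>0$, $\lambda=(2q-\frac12)\beta$ and $\gamma\le1/(L\tau)$, and suppose that*

$$\beta^3\ge400\,s^2\lambda\ln(nT).$$

*There is a quadratic problem satisfying Assumptions 1, 2, 3 and 5, with $\sigma^2=ds^2$, $x_0=x_\star$ and $\|\nabla\ell-\nabla f\|_\infty\le2\beta$, on which $\mathcal C_\lambda$ gives*

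$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge\frac{\gamma^2L^2\kappa^2}{288}.
$$

*Remark 6.* Take $\gamma=c/(L\tau)$ and $T\ge n\tau$. On the same problem, Theorem 3 bounds the left side by $O(\gamma^2L^2\kappa^2/n)$ for $\mathcal R_\lambda$. So the *less* precise messages are better by a factor of order $n$. The reason is that $\mathcal C_\lambda$ clears the accumulated noise at every transmission, whereas $\mathcal R_\lambda$ retains it until the workers drift apart.

## 6 How large can the threshold be?

Let $\sigma^2\le2ds^2$, as in Remark 1. Theorem 1 matches SGD when $\lambda\lesssim s/\sqrt{n\gamma L}$. Theorem 3 allows

$$\lambda=s\sqrt{c/(\gamma L)}$$

for any number of workers.

**Corollary 2.** *Let Assumptions 1, 2 and 3 hold with $\sigma^2\le2ds^2$, and let $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere. For $\epsilon^2\le\min\{\sigma^2,LF\}/n$, choose*

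$$\tau=\frac{\sigma^2}{n\epsilon^2},\qquad \gamma=\frac c{L\tau},\qquad T=\Big\lceil \frac{LF\sigma^2}{n\epsilon^4}\Big\rceil .$$

*If the compressor is admissible, then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\lesssim\epsilon^2$, and the expected number of coordinates sent per worker is*

$$
O\Big(\frac{dLF}{\epsilon^2}\Big(1+\frac{\zeta}{\sqrt n\,\epsilon}\Big)\Big).
$$

With the same order of iterations and the threshold allowed by Theorem 1, the same count gives $O\big(\frac{dLF}{\epsilon^2}(n+\zeta/\epsilon)\big)$.

## 7 Conclusion

Total error can overstate the cost of threshold sparsification by a factor of the number of workers. The averaged error consists of a slow bias, which is paid for once, and a fluctuation whose effect is no larger than that of the noise of SGD. For hard-threshold, this holds up to heterogeneity $s^{2/3}\lambda^{1/3}$. For the rounded threshold, it holds at any heterogeneity.

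Our results are theoretical, and we have not optimized the constants. Unlike Theorem 1, they need mean-square smoothness and a Gaussian component in the noise. We leave open whether the errors of Top-$k$ cancel in the same way, and whether many workers permit step-sizes above $1/(L\tau)$.

## References

[1] A. N. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, P. Kalnis. Rethinking gradient sparsification as total error minimization. NeurIPS, 2021. arXiv:2108.00951.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[3] S. U. Stich, S. P. Karimireddy. The error-feedback framework. JMLR, 2020. arXiv:1909.05350.

[4] N. Strom. Scalable distributed DNN training using commodity GPU cloud computing. Interspeech, 2015.

[5] M. Danilova, E. Gorbunov. Distributed methods with absolute compression and error compensation. arXiv:2203.02383.

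[6] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! NeurIPS, 2023. arXiv:2305.15155.

[7] γ-FedHT: Stepsize-aware hard-threshold gradient compression in federated learning. arXiv:2505.12479.

[8] T. Murata, T. Suzuki. Accelerated sparsified SGD with error feedback. arXiv:1905.12224.

[9] X. Qian, P. Richtárik, T. Zhang. Error compensated distributed SGD can be accelerated. arXiv:2010.00091.

[10] R. Iosub, K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490.

[11] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[12] B. W. Knight. Dynamics of encoding in a population of neurons. J. Gen. Physiol., 1972.

[13] X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.

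[14] P.-E. Jabin, Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. Invent. Math., 2018.

[15] D. Lacker. On a strong form of propagation of chaos for McKean–Vlasov equations. Electron. Commun. Probab., 2018.

[16] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[17] A. Veprikov, V. Solodkin, M. Rudakov, P. Babkin, A. Beznosikov. Markovian compression: Looking to the past helps accelerate the future. arXiv:2601.05398.

[18] Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280.

[19] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan. Gradient descent with linearly correlated noise: Theory and applications to differential privacy. NeurIPS, 2023.

[20] L. Goldstein. Bounds on the constant in the mean central limit theorem. Ann. Probab., 2010.

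[21] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

## A Notation

We write $\mathcal F_t$ for the history before iteration $t$, and $\mathbf u_t=(u_{i,t})_{i\in[n]}$. Total variation distance and relative entropy are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. When applied to random variables, they refer to the laws. For a function $\phi$, we set $\mathrm{osc}\,\phi=\sup\phi-\inf\phi$.

## B Convergence analysis

We collect standard facts in §B.1. We prove Lemmas 1–3 in §B.2–B.4, the theorems in §B.5–B.7, and Corollary 2 in §B.8.

### B.1 Technical results

**(T1) Gaussian smoothing.** Let $\eta\sim\mathcal N(0,v^2)$ be independent of the real random pair $(V,V')$. Then

$$
\mathrm{KL}(V+\eta\,\|\,V'+\eta)\le\frac{\mathbb E(V-V')^2}{2v^2},\qquad \mathrm{TV}(V+\eta,V'+\eta)\le\frac{\mathbb E|V-V'|}{v\sqrt{2\pi}}.
$$

Both bounds hold for constants $V,V'$ and extend by joint convexity.

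**(T2) Change of measure.** Suppose that under $\mathbb Q$, the variable $Z$ is an average of $n$ independent centered variables, each confined to an interval of length $R$. Then every law $\mathbb P$ satisfies

$$
\mathbb E_{\mathbb P}Z^2\le\frac{R^2}{n}\Big(\mathrm{KL}(\mathbb P\|\mathbb Q)+\frac12\Big).
$$

Indeed, let $G$ be an independent standard Gaussian. Hoeffding's lemma gives $\mathbb E_{\mathbb Q}e^{nZ^2/R^2}=\mathbb E\,e^{\sqrt{2n}\,GZ/R}\le\mathbb Ee^{G^2/4}=\sqrt2$. Now apply the Donsker–Varadhan inequality, $\mathbb E_{\mathbb P}\psi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^\psi$.

**(T3) Mean central limit theorem** [20]. A sum of $k$ independent copies of a non-constant variable $H$ is within 1-Wasserstein distance $\mathbb E|H-\mathbb EH|^3/\mathrm{Var}\,H$ of the Gaussian with the same mean and variance as the sum.

**(T4) Dobrushin contraction.** Suppose any two rows of a Markov kernel are within total variation distance $1/4$. Then the kernel contracts both $\mathrm{TV}$ and $\mathrm{osc}$ by a factor $1/4$, and it has a unique invariant law.

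### B.2 Proof of Lemma 1

Rescale so that $\lambda=1$. The increments are $X=H+\eta$, where $\eta$ is Gaussian and independent of $H$. Increasing $s$ preserves Assumption 4, so in this proof we let $s$ be the actual standard deviation of $\eta$. Total variation between two copies of a chain does not increase with time. It therefore suffices to reach distance $1/4$ in $O(1+s^{-2})$ steps. Let $S_k$ be the sum of $k$ increments.

**Rounded threshold.** Let $k=\lceil64/s^2\rceil$, and start two chains at $u$ and $u'$. By (T1), we can couple their first $k$ increments so that $u+S_k=u'+S_k'$ with probability at least $7/8$. Only integers are transmitted, so the two states are then congruent modulo 1. Either they are equal, or they are $y$ and $y-1$ for some $y\in(0,1)$.

Now use common increments. If $y+X\in(0,1)$, neither chain transmits. Otherwise, $y+X$ and $y-1+X$ are both nonnegative or both nonpositive, and the chains merge. So they remain distinct for $k$ more steps with probability at most $\sup_y\Pr(y+S_k\in(0,1))\le1/(s\sqrt{2\pi k})\le1/8$.

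**Hard-threshold.** If $s\ge c_0$, every state moves to $0$ with probability at least $\Pr(|\mathcal N(0,1)|\ge1/c_0)$, and $O(1)$ steps suffice.

So let $s<c_0\le\frac12$. We have $|H|\le B$ and $B^3\le c_0s^2$, and both remain true if we replace $B$ by $\max\{B,s\}$. Then $s\le B\le c_0$. Put

$$b=\mathbb EX,\qquad v^2=\mathrm{Var}\,X,\qquad q=\min\{1/|b|,\,1/v^2\}.$$

Since $|b|\le B$ and $s^2\le v^2\le2B^2\le B$, we have

$$
\frac1{c_0}\le\frac1B\le q\le\frac1{s^2},\qquad \frac{B}{s\sqrt q}\le\sqrt{c_0},\qquad sq^{3/2}\ge\frac1{\sqrt{c_0}}. \tag{4}
$$

By (T3), the sum of $k$ copies of $H$ is within Wasserstein distance $2B$ of its Gaussian counterpart. This is trivial if $H$ is constant. Adding the Gaussian parts and using (T1) gives

$$
\mathrm{TV}\big(S_k,\mathcal N(kb,kv^2)\big)\le\frac{B}{s\sqrt k}\le\sqrt{c_0q/k}. \tag{5}
$$

For $y\in\mathbb R$, let $\theta_y$ be the first $k\ge0$ with $|y+S_k|\ge1$. The chain started at $u$ first transmits at time $\theta_u$. It then runs through independent cycles whose lengths are distributed as $\theta_0$.

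*Step 1: cycles are short.* Let $k=\lceil100q\rceil$. Then $kv^2\ge100$ or $k|b|\ge100$. In the first case, the Gaussian in (5) gives $(-2,2)$ mass at most $1/4$ by its density bound. If only the second case holds, the same follows from Chebyshev's inequality. By (5), $\Pr(\theta_u>k)\le1/2$ for all $u$. The Markov property gives $\mathbb E\theta_u\le2k\lesssim q$.

*Step 2: cycle lengths are spread out.* Let $\Delta_0=c_1sq^{3/2}$. We fix a small absolute constant $c_1$ first, and then take $c_0\le c_1^2$ small. By (4) and $|b|q\le1$,

$$1\le\Delta_0\le c_1q,\qquad |b|\Delta_0\le c_1s\sqrt q.$$

We claim that

$$
\mathrm{TV}(\theta_0,\theta_0+\Delta)\le\tfrac12\qquad\text{for all integers }1\le\Delta\le\Delta_0. \tag{6}
$$

Take $k=\lfloor q/100\rfloor$. For small $c_0$ and $c_1$, we have $k\ge q/200\ge2\Delta$. Since $k|b|\le0.01$ and $kv^2\le0.01$, Kolmogorov's inequality gives $\Pr(\theta_0\le k)\le0.02$.

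Let $\theta'$ denote exit times of an independent walk. Then $\theta_0$ is within total variation $0.02$ of $k+\theta'_{S_k}$. Likewise, $\theta_0+\Delta$ is within $0.02$ of $k+\theta'_{S_{k-\Delta}}$. So the left side of (6) is at most $0.04+\mathrm{TV}(S_k,S_{k-\Delta})$. By (5) and a comparison of the two Gaussians,

$$
\mathrm{TV}(S_k,S_{k-\Delta})\lesssim\sqrt{c_0}+\frac{|b|\Delta}{v\sqrt k}+\frac\Delta k\lesssim c_1 .
$$

This proves (6) for small $c_1$.

*Step 3: many cycles hide a delay.* We use the idea of Mineka's coupling [21]. Let $p$ be the mass function of $\theta_0$. By (6), $\sum_y\min\{p(y),p(y+\Delta)\}\ge1/2$. So we can generate $\theta_0$ such that, with probability at least $1/2$, it equals $Y+\Delta\xi$. Here $\xi$ is an independent fair bit, and $Y$ has mass proportional to $\min\{p(y),p(y+\Delta)\}$.

Let $\Theta_N$ be the total length of $N$ cycles, and let $J$ count the cycles generated in this way. Given everything except the bits, $\Theta_N$ is a constant plus $\Delta\cdot\mathrm{Bin}(J,\frac12)$. The distance between this binomial and its unit shift equals its largest atom, which is at most $(J+1)^{-1/2}$. Since $\mathbb E(J+1)^{-1}\le2/N$, we get

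$$\mathrm{TV}(\Theta_N,\Theta_N+\Delta)\le\sqrt{2/N}.$$

An independent delay $\theta_u$ is a sum of at most $1+2\theta_u/\Delta_0$ such shifts. By Step 1,

$$
\mathrm{TV}(\theta_u+\Theta_N,\Theta_N)\lesssim\frac{q}{\Delta_0\sqrt N}=\frac1{c_1s\sqrt{qN}}.
$$

As $s^2q\le1$, some $N\lesssim1/(s^2q)$ makes this at most $1/16$ for every $u$.

*Step 4: conclusion.* The time of the $(N+1)$-th transmission is $\theta_u+\Theta_N$. Its laws from any two starting points are within $1/8$ of each other, and its mean is $O(Nq)=O(s^{-2})$. By Markov's inequality, it exceeds some $w=O(s^{-2})$ with probability at most $1/8$. Thus two chains can be coupled to reset at a common time no later than $w$, with probability at least $3/4$. They move together afterwards. ∎

### B.3 Proof of Lemma 2

Let $K^a_{ij}$ be the $w$-step kernel of the reference chain. Define the vector $\Phi^a_l(\mathbf u)\in\mathbb R^d$ by

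$$
\Phi_l^a(\mathbf u)[j]=\frac1n\sum_i\Big(\big((K^a_{ij})^l\,\mathrm{id}\big)(u_i[j])-m_{ij}(a)\Big).
$$

Along with the lemma, we prove

$$
\|\Phi^a_l(\mathbf u)\|\le2\kappa4^{-l},\qquad \|\Phi^a_l(\mathbf u)-\Phi^{a'}_l(\mathbf u)\|\le8(l+1)4^{-l}w\varrho(a,a'). \tag{7}
$$

Fix $i$ and $j$. Let $K,K'$ be the kernels at $a,a'$, with invariant laws $\pi,\pi'$. Let $\varepsilon_{ij}=\sup_u\mathrm{TV}(K(u,\cdot),K'(u,\cdot))$. Apply (T1) to each of the $w$ increments, and then Pinsker's inequality. This gives

$$
\frac1n\sum_{i,j}\lambda^2\varepsilon_{ij}^2\le\frac{\tau w}{4}\varrho(a,a')^2\le\frac{w^2}{4}\varrho(a,a')^2. \tag{8}
$$

Write $\varepsilon=\varepsilon_{ij}$. By (T4), $\mathrm{TV}(\pi,\pi')\le\frac14\mathrm{TV}(\pi,\pi')+\varepsilon$. Hence $\mathrm{TV}(\pi,\pi')\le\frac43\varepsilon$, and $|m_{ij}(a)-m_{ij}(a')|\le\frac83\lambda\varepsilon$. Jensen's inequality and (8) now give $\|m(a)-m(a')\|\le2w\varrho(a,a')$.

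Moreover, $\varrho(a,a')^2$ is the variance of $\nabla\ell(a;z)-\nabla\ell(a';z)$ under $\frac1n\sum_i\mathcal D_i$. By Assumption 1, it is at most $L^2\|a-a'\|^2$. This proves the lemma.

For (7), let $\phi_l=K^l\mathrm{id}-m_{ij}(a)$, and define $\phi_l'$ likewise. We have $\pi\phi_l=0$ and $\mathrm{osc}\,\phi_l\le2\lambda4^{-l}$, which gives the first bound. Next, $\phi_{l+1}-\phi'_{l+1}=K(\phi_l-\phi_l')+(K-K')\phi'_l$, so

$$
\mathrm{osc}(\phi_{l+1}-\phi_{l+1}')\le\tfrac14\mathrm{osc}(\phi_l-\phi_l')+4\lambda\varepsilon4^{-l}.
$$

Since $\phi_0-\phi_0'$ is constant, induction gives $\mathrm{osc}(\phi_l-\phi_l')\le16\lambda\varepsilon\,l\,4^{-l}$. Also, $|\pi(\phi_l-\phi_l')|=|(\pi-\pi')\phi_l'|\le\frac83\lambda\varepsilon4^{-l}$. Therefore $\|\phi_l-\phi_l'\|_\infty\le16\lambda\varepsilon(l+1)4^{-l}$, and (8) gives the second bound. ∎

### B.4 Proof of Lemma 3

We first treat one block. Let $t\ge w$ and $t'=t-w$, and let $a$ be $\mathcal F_{t'}$-measurable. We claim that

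$$
\mathbb E\|\Phi_l^a(\mathbf u_t)-\Phi^a_{l+1}(\mathbf u_{t'})\|^2\le2\cdot16^{-l}\Big(\frac{\kappa^2}n+\tau\sum_{k=t'}^{t-1}\mathbb E\,M(x_k,a)\Big). \tag{9}
$$

Condition on $\mathcal F_{t'}$ and fix a coordinate $j$. Let $\mathbb P_j$ be the law of the array $(g_{i,k}[j])$, with rows $i\in[n]$ and columns $t'\le k<t$. Let $\mathbb Q_j$ be the law under which the entries are independent reference increments at $a$.

The compressor acts coordinate-wise, so $u_{i,t}[j]$ is a fixed function of row $i$. Under $\mathbb Q_j$, these $n$ values are independent, with laws $K^a_{ij}(u_{i,t'}[j],\cdot)$. Thus coordinate $j$ of the difference in (9) satisfies the hypothesis of (T2) with $R=2\lambda4^{-l}$.

To bound $\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)$, apply the chain rule column by column. The law of column $k$ given the earlier columns is a mixture of its laws given $\mathcal F_k$. By convexity, conditioning on $\mathcal F_k$ instead can only increase the expected divergence. Given $\mathcal F_k$, the entries of the column are independent, and (T1) applies to each of them. Summing over $i$, $k$ and $j$,

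$$
\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb Q_j)\le\frac n{2s^2}\sum_{k=t'}^{t-1}\mathbb E\big[M(x_k,a)\mid\mathcal F_{t'}\big].
$$

Summing (T2) over $j$ and taking expectations proves (9).

Now fix any $t\ge0$. Let $N=\lfloor t/w\rfloor$, $t_l=t-lw$ and $Y_l=\Phi_l^{a_{t_l}}(\mathbf u_{t_l})$. Then

$$r_t=Y_0=Y_N+\sum_{l<N}(Y_l-Y_{l+1}).$$

Split $Y_l-Y_{l+1}$ at $\Phi_l^{a_{t_{l+1}}}(\mathbf u_{t_l})$. Apply (7) to the first part and (9) to the second. This gives

$$
\mathbb E\|Y_l-Y_{l+1}\|^2\lesssim(l+1)^216^{-l}\big(\kappa^2/n+A_{t_l}\big)\le4^{-l}\big(\kappa^2/n+A_{t_l}\big).
$$

By (7), $\|Y_N\|^2\lesssim2^{-t/w}\kappa^2$. The lemma follows from the inequality $\|\sum_lv_l\|^2\le2\sum_l2^l\|v_l\|^2$. ∎

### B.5 Non-convex convergence: proof of Theorem 3

Let $\alpha=\gamma Lw$. Since $\alpha\lesssim c$, we may take $\alpha\le1/6$ as small as we need. Since $T\ge\tau$, rounding $T$ up to a multiple of $w$ costs only a constant factor. So let $T=Nw$. We use the anchors $a_t=x_t$.

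For $0\le b<N$, let $I_b=\{bw,\dots,(b+1)w\}$ and

$$
\Gamma_b=\sum_{k=bw}^{(b+1)w-1}\mathbb E\|\nabla f(x_k)\|^2,\qquad U_b=\max_{t\in I_b}\mathbb E\|r_t\|^2,\qquad D_b=\max_{t,t'\in I_b}\mathbb E\|x_t-x_{t'}\|^2 .
$$

Let $\Gamma,U,D$ be their sums over $b$. All three are finite. Set $\Gamma_{-1}=D_{-1}=0$.

*Step 1: movement.* For $t\le t'$ in $I_b$, equation (2) gives

$$
x_{t'}-x_t=-\gamma\sum_{k=t}^{t'-1}\bar g_k+\gamma(r_{t'}-r_t)+\gamma\big(m(x_{t'})-m(x_t)\big).
$$

By Lemma 2, the last term has norm at most $2\alpha\|x_{t'}-x_t\|$, so it can be absorbed on the left. The vectors $\bar g_k-\nabla f(x_k)$ are martingale differences with second moment at most $\sigma^2/n$. Hence $D_b\lesssim\gamma^2(w\Gamma_b+w\sigma^2/n+U_b)$, and

$$D\lesssim\gamma^2(w\Gamma+T\sigma^2/n+U).$$

*Step 2: errors.* For $t\in I_b$ with $t\ge w$, equation (3) gives

$$A_t\lesssim w(\Gamma_{b-1}+\Gamma_b)+w^2L^2(D_{b-1}+D_b).$$

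Insert this in Lemma 3, note that $t-lw\in I_{b-l}$, and sum over $b$:

$$
U\lesssim N\kappa^2/n+\kappa^2+w\Gamma+w^2L^2D .
$$

We have $N\kappa^2\le T\sigma^2$, because $\kappa^2\le w\sigma^2$. By Step 1, $w^2L^2D\lesssim\alpha^2(w\Gamma+T\sigma^2/n+U)$. For small $\alpha$, we absorb the term in $U$. Using Step 1 once more,

$$
D+\gamma^2U\lesssim\gamma^2\big(\kappa^2+w\Gamma+T\sigma^2/n\big).
$$

*Step 3: descent.* Define the bias-corrected iterates $y_t=\tilde x_t+\gamma m(x_t)=x_t-\gamma r_t$. Fix $t=bw$, and let sums over $k$ run from $t$ to $t+w-1$. Then

$$
y_{t+w}-y_t=-\gamma w\nabla f(y_t)-\gamma\sum_k\big(\bar g_k-\nabla f(x_k)\big)+V,
$$

where

$$
V=\gamma\sum_k\big(\nabla f(y_t)-\nabla f(x_k)\big)+\gamma\big(m(x_{t+w})-m(x_t)\big).
$$

Assumption 1 makes $f$ $L$-smooth, and $\mathbb E\|x_k-y_t\|^2\le2(D_b+\gamma^2U_b)$. Together with Lemma 2, this gives

$$
\mathbb E\|V\|^2\lesssim\alpha^2(D_b+\gamma^2U_b),\qquad \Gamma_b\lesssim w\,\mathbb E\|\nabla f(y_t)\|^2+wL^2(D_b+\gamma^2U_b).
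$$

Apply smoothness between $y_t$ and $y_{t+w}$. The martingale sum has mean zero given $\mathcal F_t$, and $\langle\nabla f(y_t),V\rangle\le\frac{\gamma w}4\|\nabla f(y_t)\|^2+\frac1{\gamma w}\|V\|^2$. Using $\alpha\le1/6$, we obtain

$$
\mathbb Ef(y_{t+w})\le\mathbb Ef(y_t)-\frac{\gamma w}2\mathbb E\|\nabla f(y_t)\|^2+\frac{3L\gamma^2w\sigma^2}{2n}+\frac2{\gamma w}\mathbb E\|V\|^2 .
$$

Summing over the blocks,

$$
\Gamma\lesssim\frac{f(y_0)-f^\star}\gamma+\frac{\gamma LT\sigma^2}n+wL^2(D+\gamma^2U).
$$

By Step 2, the last term is at most a constant times $\alpha\gamma L(\kappa^2+T\sigma^2/n)+\alpha^2\Gamma$. For small $\alpha$, we absorb $\alpha^2\Gamma$.

Finally, $\|y_0-x_0\|\le\gamma\kappa$ and $\|\nabla f(x_0)\|^2\le2LF$ imply $f(y_0)-f^\star\le2F+L\gamma^2\kappa^2$. Dividing by $T$ completes the proof. ∎

### B.6 Convex convergence: proof of Theorem 2

Again let $\alpha=\gamma Lw\le1/6$ be small. Use the constant anchor $a_t=x_\star$, and set $y_t=x_t-\gamma r_t$ and $P_t=\mathbb Ef(x_t)-f^\star$. By (2), $y_{t+1}=y_t-\gamma\bar g_t$.

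We follow the standard perturbed-iterate argument [1, 3]. Expand $\|y_{t+1}-x_\star\|^2$, and use the following three bounds:

$$
\begin{aligned}
-2\langle\nabla f(x_t),x_t-x_\star\rangle&\le-2(f(x_t)-f^\star)-\tfrac\mu2\|y_t-x_\star\|^2+\mu\|x_t-y_t\|^2,\\
2\langle\nabla f(x_t),x_t-y_t\rangle&\le f(x_t)-f^\star+2L\|x_t-y_t\|^2,\\
\mathbb E\|\bar g_t\|^2&\le2LP_t+\sigma^2/n .
\end{aligned}
$$

Since $\gamma\le1/(4L)$ and $\mu\le L$, they give

$$
\mathbb E\|y_{t+1}-x_\star\|^2\le\Big(1-\frac{\mu\gamma}2\Big)\mathbb E\|y_t-x_\star\|^2-\frac\gamma2P_t+3L\gamma^3\mathbb E\|r_t\|^2+\frac{\gamma^2\sigma^2}n .
$$

Multiply by $\omega_t$, sum over $t$, and use $\|y_0-x_0\|\le\gamma\kappa$:

$$
\frac\gamma2\sum_{t<T}\omega_tP_t\le2R_0+2\gamma^2\kappa^2+\frac{W_T\gamma^2\sigma^2}n+3L\gamma^3\sum_{t<T}\omega_t\mathbb E\|r_t\|^2 .
$$

It remains to bound the last sum. We have $h(x_\star;z)=\nabla\ell(x_\star;z)$. Convexity and smoothness of each $\ell(\cdot;z)$ therefore give $M(x,x_\star)\le2L(f(x)-f^\star)$. Lemma 3 becomes

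$$
\mathbb E\|r_t\|^2\lesssim\kappa^2/n+2^{-t/w}\kappa^2+wL\sum_{k<t}2^{-(t-k)/w}P_k .
$$

Since $(1-\mu\gamma/2)^{-w}\le e^\alpha\le\sqrt2$, we have $\omega_0\le2$ and $\omega_t\le2^{(t-k)/(2w)}\omega_k$ for $k\le t$. Summing the geometric series and using $\kappa^2\le w\sigma^2$,

$$
L\gamma^3\sum_{t<T}\omega_t\mathbb E\|r_t\|^2\lesssim\alpha\frac{W_T\gamma^2\sigma^2}n+\alpha\gamma^2\kappa^2+\alpha^2\gamma\sum_{t<T}\omega_tP_t .
$$

For small $\alpha$, we absorb the last term. Dividing by $\gamma W_T$ and applying Jensen's inequality completes the proof. ∎

### B.7 Locking: proof of Theorem 4

Let $\ell(x;z)=\frac L2\|x\|^2+\langle z,x\rangle$, $\Sigma_i=s^2I$ and $x_0=0$. Worker $i$ has the single data point $z=b_i\mathbf 1$. One third of the workers have $b_i=2\beta$, and the rest have $b_i=-\beta$. Then $f(x)=\frac L2\|x\|^2$.

The coordinates evolve separately, so we take $d=1$. Write $g_{i,t}=b_i+\nu_{i,t}$, where $\nu_{i,t}=Lx_t+\eta_{i,t}$.

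*Step 1: the perturbations are small.* By (2),

$$\tilde x_{t+1}=(1-\gamma L)\tilde x_t-\gamma^2L\bar u_t-\gamma\bar\eta_t.$$

Using $|\bar u_t|\le\lambda$ and $\gamma L\le1/\tau\le1$, we get

$$
|Lx_t|\le\frac{2s^2}\lambda+|G_t|,\qquad G_t=\gamma L\sum_{k<t}(1-\gamma L)^{t-1-k}\bar\eta_k .
$$

Here $G_t$ is a centered Gaussian with standard deviation at most $s\sqrt{\gamma L}\le s^2/\lambda$.

Consider the variables $G_t$ for $t<T$, and the sums $\sum_{t\in J}\eta_{i,t}$ over intervals $J\subseteq[0,T)$. There are at most $2nT^2$ of them. With probability at least $1/2$, none exceeds $\Lambda=4\sqrt{\ln(nT)}$ standard deviations in absolute value. We work on this event. Since $2q\le2\lambda/\beta$, every interval $J$ of at most $2q$ iterations satisfies

$$
\Big|\sum_{t\in J}\nu_{i,t}\Big|\le\Lambda s\sqrt{\frac{2\lambda}\beta}+\frac{2(2+\Lambda)s^2}\beta\le0.29\beta+0.03\beta<\frac\beta2 .
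$$

The second inequality uses the hypothesis on $\beta$ and $\lambda\ge\beta$.

*Step 2: the workers are periodic.* Recall that $\lambda=(2q-\frac12)\beta$. By Step 1, a worker with $b_i=2\beta$ transmits exactly every $q$ iterations. A worker with $b_i=-\beta$ transmits exactly every $2q$ iterations. So $\bar u_t$ is within $\beta/2$ of

$$
\tfrac23\beta\,(t\bmod q)-\tfrac23\beta\,(t\bmod2q)=-\tfrac23q\beta\cdot\mathbf 1\{t\bmod2q\ge q\}.
$$

*Step 3: the model oscillates.* Let $t<T$ satisfy $t\bmod2q<q$. By (2) and $q\ge5$,

$$
|x_{t+q}-x_t|=\gamma\Big|\bar u_{t+q}-\bar u_t-\sum_{k=t}^{t+q-1}\bar\nu_k\Big|\ge\gamma\Big(\frac23q\beta-\frac32\beta\Big)\ge\frac{\gamma\lambda}6 .
$$

Hence $x_t^2+x_{t+q}^2\ge\gamma^2\lambda^2/72$. These pairs partition $[0,T)$. So $\frac1T\sum_{t<T}(Lx_t)^2\ge\gamma^2L^2\lambda^2/144$ with probability at least $1/2$. Taking expectations and summing over coordinates completes the proof. ∎

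### B.8 Communication: proof of Corollary 2

Let $k_{i,t}$ be the number of coordinates that worker $i$ sends in iteration $t$. For both compressors, every transmitted value has magnitude at least $\lambda$, and $\mathcal C(p)\,(p-\mathcal C(p))\ge0$. Hence

$$\lambda^2k_{i,t}\le\|u_{i,t}+g_{i,t}\|^2-\|u_{i,t+1}\|^2.$$

Let $G^2=\frac1{nT}\sum_{i,t}\mathbb E\|\nabla f_i(x_t)\|^2$. Take expectations, use $\|u_{i,t}\|\le\kappa$, and telescope. The average density is then at most $(\sigma^2+G^2+2\kappa G)/\kappa^2$. It is also at most 1, so

$$
\frac1{ndT}\sum_{i,t}\mathbb E\,k_{i,t}\le\frac{\sigma^2}{\kappa^2}+\frac{3G}\kappa . \tag{10}
$$

With the stated parameters, $\tau\ge1$ and $T\ge LF\tau/\epsilon^2\ge n\tau$. Every term in Theorem 3 is then $O(\epsilon^2)$, which proves the first claim and gives $G\lesssim\epsilon+\zeta$. Since $\kappa^2\ge\tau\sigma^2/2$, the right side of (10) is

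$$O\Big(\frac1\tau\Big(1+\frac{\epsilon+\zeta}{\sqrt n\,\epsilon}\Big)\Big).$$

Multiplying by $dT\lesssim dLF\tau/\epsilon^2$ gives the second claim. ∎
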